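# An Exact Solvability Criterion for Uniformly Monotone Equilibrium Problems and Variational Inequality Problems in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each real Banach space and each modulus of monotonicity, we give a necessary and sufficient condition for all equilibrium problems with that modulus to be solvable, under the usual hemicontinuity, convexity and lower semicontinuity assumptions. The condition concerns only the spreading models of the space. When it fails, some bounded continuous variational inequality with the given modulus has no solution, not even an approximate one. Solvability holds for all moduli exactly when every bounded sequence has a subsequence that converges weakly or generates an $\ell_1$ spreading model. This covers $L^1$ and every other weakly sequentially complete space. In James's space, solvability holds for the modulus $t^q$ exactly when $q<4$. Under the criterion, a hybrid projection method driven by a continuous uniformly monotone mapping converges strongly for every consistent finite system of monotone equilibrium problems.

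## 1. Introduction

In what follows, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty and convex. No geometric property of $E$ is assumed unless it is stated.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. A mapping $A:C\to E^*$ is *$\omega$-monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\omega(\|x-y\|),\quad\forall x,y\in C.$$
The choice $\omega(t)=\delta t^2$ gives the $\delta$-strongly monotone mappings. We write $\mathrm{VI}(C,A)$ for the set of $z\in C$ such that $\langle y-z,Az\rangle\ge0$ for all $y\in C$.

For a bifunction $F:C\times C\to\mathbb R$, let $\mathrm{EP}(F)$ be the set of $z\in C$ such that $F(z,y)\ge0$ for all $y\in C$. The standard assumptions, for $x,y,z\in C$, are:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex, and its sublevel sets are closed in $E$.

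For closed $C$, the second half of (A4) is just lower semicontinuity. We call $F$ *$\omega$-monotone* if
$$F(x,y)+F(y,x)\le-\omega(\|x-y\|),\quad\forall x,y\in C.$$
"Uniformly monotone" means $\omega$-monotone for some modulus $\omega$. Variational inequalities are the case $F(x,y)=\langle y-x,Ax\rangle$.

In 1965, Browder [1] proved the following existence theorem.

**Theorem B.** *Let $E$ be reflexive and $C$ closed, with $0\in C$. Let $A:C\to E^*$ be monotone and weakly continuous on segments, and suppose that $\langle x,Ax\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $\mathrm{VI}(C,A)\ne\emptyset$.*

In 1994, Blum and Oettli [2] developed the corresponding theory for bifunctions. It supplies the resolvents on which Takahashi and Zembayashi [3] built a shrinking projection method in uniformly convex and uniformly smooth spaces. Zegeye and Shahzad [4] treated finite systems. Phuangphoo and Kumam [5] added a second family of quasi-$\phi$-nonexpansive mappings, in uniformly smooth and strictly convex spaces with the Kadec–Klee property. All these spaces are reflexive. The projections and resolvents used there exist because each one solves a monotone problem, regularized by the duality mapping, in a space with weakly compact balls.

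This raises the question of how far uniform monotonicity of the data can replace the geometry of the space. For minimization it can do so completely, since minimizing sequences of a uniformly convex function are Cauchy (see Zălinescu [6], and [7] for the related renorming theory). A general monotone mapping has no potential, and this argument is lost. Gossez [8] showed that coercivity and maximal monotonicity do not suffice outside reflexive spaces. Existence results such as that of Le [9] use an additional weak-star structure, while the study of uniformly monotone operators in [10] is set in Hilbert spaces.

In this paper, we answer the question for every pair $(E,\omega)$. Theorem 8 shows that all $\omega$-monotone problems satisfying (A1)–(A4) are solvable if and only if $E$ contains no sequence of a specific kind, called $\omega$-critical. The proof shows that a single explicit operator accounts for all failures: if any such problem is unsolvable, then so is one built from that operator. Sections 4 and 5 evaluate the criterion for power moduli, weakly sequentially complete spaces, Banach lattices and James spaces, and apply it to hybrid projections.

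Several tools are borrowed. Spreading models and their averaging are due to Brunel and Sucheston [11, 12], and Lemma 3 is a version of James's criterion [13]. The link between alternating sums and $\ell_1$ spreading models goes back to Beauzamy [14]; see also [15]. The cancellation between an increasing map and its inverse in Lemma 7 underlies the work of Deroin, Kleptsyn, Navas and Parwani [16]. Ramsey's theorem is combined with symmetric walks on increasing maps in [17], to prove that nontrivial Markov type implies superreflexivity. Here we need a different walk, with a quantitatively small drift.

## 2. Preliminaries

Let $c_{00}$ be the space of finitely supported real sequences. A bounded sequence $\{x_n\}\subset E$ is *good* if, for every $a=(a_1,\dots,a_k)\in c_{00}$, the limit
$$[a]_x=\lim_{\substack{n_1<\dots<n_k\\ n_1\to\infty}}\Big\|\sum_{i=1}^k a_ix_{n_i}\Big\|$$
exists. Every bounded sequence has a good subsequence [11]. The seminorm $[\cdot]_x$ is the *spreading model* of the sequence. It is an *$\ell_1$ spreading model* if $[a]_x\ge\delta\|a\|_1$ for some $\delta>0$ and all $a$. Put $\psi_x(0)=0$ and
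$$\psi_x(m)=[(1,-1,\dots,1,-1)]_x\qquad(m\text{ pairs}).$$

Let $\mathcal Z=\{a\in c_{00}:\sum a_i=0\}$. For $a\in\mathcal Z$, and also for $a\in\ell_1$ with sum zero, write
$$s_0=0,\qquad s_i=a_1+\dots+a_i,\qquad W(a)=\sum_{i\ge1}|s_i^3-s_{i-1}^3|.$$

**Definition 1.** A good sequence is *escaping* if it has no weakly convergent subsequence. An escaping sequence $\{x_n\}$ is *$\omega$-critical* if there is $c>0$ such that
$$\omega(c[a]_x)\le W(a)\quad\text{for all }a\in\mathcal Z\text{ with }\|a\|_1\le1.\tag{1}$$

**Remark 2.** We use the following elementary facts.

1. The value $[a]_x$ is unchanged by inserting zeros in $a$ or by passing to a subsequence of $\{x_n\}$. For fixed $k$, the limit is uniform on bounded subsets of $\mathbb R^k$.
2. We have $W(\lambda a)=|\lambda|^3W(a)$ and $W(a)\ge\max|s_i|^3$.
3. Merging adjacent entries of $a$ into their sum increases neither $W(a)$ nor $\|a\|_1$.

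We say that $b$ *refines* $a$ if $b$ arises by deleting the zero entries of $a$ and splitting each other entry into finitely many consecutive entries of the same sign. In that case $W(b)=W(a)$.

**Lemma 3** (cf. James [13]). *A bounded sequence with no weakly convergent subsequence has a subsequence $\{x_n\}$ for which there are $\theta>0$ and $f_m\in E^*$ with*
$$\|f_m\|\le1/\theta,\qquad f_m(x_n)=1\ \ (n\ge m),\qquad f_m(x_n)=0\ \ (n<m).\tag{2}$$

*Proof.* By the Eberlein–Šmulian theorem, the sequence has a weak-star cluster point $z\in E^{**}\setminus E$. Take $0<2\theta<\operatorname{dist}(z,E)$. The norm of $z$ on the annihilator of a finite-dimensional subspace $V\subset E$ equals $\operatorname{dist}(z,V)$. So we can choose inductively $g_m$ in the dual unit ball, vanishing on $x_1,\dots,x_{m-1}$ and with $z(g_m)=2\theta$, and then a later term $x_m$ with
$$|g_l(x_m)-2\theta|\le\theta2^{-m-1},\quad l\le m.$$
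For $a\in c_{00}$, put $\tau=\max_m|\sum_{i\ge m}a_i|$. Since $|a_i|\le2\tau$, testing against a suitable $g_m$ gives $\|\sum a_ix_i\|\ge2\theta\tau-\theta\tau=\theta\tau$. The Hahn–Banach theorem now provides the $f_m$. □

**Lemma 4.** *Let $\{x_n\}$ be escaping.*

1. *For each $a\in\mathcal Z$ there is a step function $\kappa:\mathbb R\to\{0,1,2,\dots\}$ such that*
$$\|a\|_1=2\int\kappa(u)\,du,\quad W(a)=6\int u^2\kappa(u)\,du,\quad [a]_x\le\int\psi_x(\kappa(u))\,du.$$
2. *Suppose that $\psi_x(m)=o(m)$. For each $\epsilon>0$ there are $n_\epsilon$ and $L_\epsilon>0$ such that every $a\in\mathcal Z$ supported in $[n_\epsilon,\infty)$ satisfies*
$$\Big\|\sum a_ix_i\Big\|\le\epsilon\|a\|_1+L_\epsilon\max|s_i|.$$
*The same bound holds for $[a]_x$, for all $a\in\mathcal Z$.*
3. *If (1) holds and $\theta$ is given by Lemma 3, then*
$$\omega(c\theta\eta)\le2\eta^3\quad(0<\eta\le\tfrac12),\qquad\omega\Big(\frac{c\,\psi_x(m)}{2m}\Big)\le\frac1{4m^2}.\tag{3}$$
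*In particular, $\psi_x(m)=o(m)$.*

*Proof.* Let $\kappa(u)$ count the maximal integer intervals in $\{i:s_i>u\}$ when $u>0$, and in $\{i:s_i<u\}$ when $u<0$. For almost every $u$, the sequence $(s_i)$ crosses the level $u$ exactly $2\kappa(u)$ times. This gives the two identities. Writing $(s_i)$ as the integral of the signed indicators of these sets gives $a=\int a^{(u)}du$, where $a^{(u)}$ has $2\kappa(u)$ nonzero entries, of absolute value $1$ and alternating in sign. Part 1 follows.

For part 2, let $R=\sup\|x_n\|$. Choose $m$ with $\psi_x(m)<\epsilon m$. Then choose $n_\epsilon$ so that all alternating sums of $2m$ terms with increasing indices at least $n_\epsilon$ have norm at most $\epsilon m$. Any such sum of $2\kappa$ terms has norm at most $\epsilon\kappa+2Rm$. Integrate this bound over $|u|\le\max|s_i|$.

For part 3, apply (1) to $(\eta,-\eta)$ and to $(1,-1,\dots,1,-1)/(2m)$. □

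**Lemma 5** (the Minty argument; cf. [2]). *Let $F$ satisfy (A1)–(A4) on $C$.*

1. *If $x\in C$ and $F(y,x)\le0$ for all $y\in C$, then $x\in\mathrm{EP}(F)$.*
2. *If $\{x\in C:F(x_0,x)\le0\}$ is weakly compact for some $x_0\in C$, then $\mathrm{EP}(F)\neq\emptyset$.*

*Proof.* With $y_t=ty+(1-t)x$, we have $0=F(y_t,y_t)\le tF(y_t,y)$. Thus (A3) proves part 1.

For $y_1,\dots,y_m\in C$, the matrix $(F(y_i,y_j))$ has a symmetric part with nonpositive entries. The minimax theorem gives a probability vector $\lambda$ with $\sum_j\lambda_jF(y_i,y_j)\le0$ for all $i$. By convexity, the weakly closed sets $\{x\in C:F(y,x)\le0\}$ have the finite intersection property. One of them is weakly compact, so they have a common point, and part 1 applies. □

The next lemma replaces a bifunction that is only bounded above by a bounded one. Let $\Delta_N$ be the simplex of probability vectors in $\mathbb R^N$.

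**Lemma 6.** *Let $G:\Delta_N\times\Delta_N\to(-\infty,1]$ satisfy (A1), (A2) and (A4), and let $0<\epsilon<1$. There is a function $\Gamma:\Delta_N\times\Delta_N\to[-1-16/\epsilon,\,1]$ with the following properties.*

1. *$\Gamma(\mu,\cdot)$ is convex and $(8/\epsilon)$-Lipschitz for $\|\cdot\|_1$, and $\Gamma(\mu,\mu)\ge-\epsilon$.*
2. *Let $w\ge0$. Suppose that $G(\alpha,\beta)+G(\beta,\alpha)\le-w$ whenever $\|\alpha-\mu\|_1+\|\beta-\nu\|_1\le\epsilon$. Then $\Gamma(\mu,\nu)+\Gamma(\nu,\mu)\le-w/2$.*

*Proof.* Put $\Lambda=8/\epsilon$, fix $\mu$, and let
$$H(\alpha,\beta)=G(\alpha,\beta)+\Lambda\|\beta-\mu\|_1-\Lambda\|\alpha-\mu\|_1.$$
Since $H(\alpha,\alpha)=0$, the open sets $\{\beta:H(\alpha,\beta)>-\epsilon\}$ cover $\Delta_N$. Take a finite subcover, indexed by $\alpha_1,\dots,\alpha_r$. The convex set
$$\{u\in\mathbb R^r:\text{for some }\beta,\ H(\alpha_j,\beta)\le u_j\text{ for all }j\}$$
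misses $(-\infty,-\epsilon)^r$. Separating these sets gives a random vector $\mu'$, with values among the $\alpha_j$, such that
$$\mathbb E\,H(\mu',\beta)\ge-\epsilon,\quad\forall\beta\in\Delta_N.\tag{4}$$
Taking $\beta=\mu$ shows that $d(\mu):=\Lambda\,\mathbb E\|\mu'-\mu\|_1\le2$. Define
$$\Gamma(\mu,\nu)=\inf_\beta\big\{\mathbb E\,G(\mu',\beta)+\Lambda\|\beta-\nu\|_1\big\}-d(\mu).$$
Part 1 follows from (4) and the properties of infimal convolution. The lower bound on $\Gamma$ follows from part 1, and the choice $\beta=\nu$ gives $\Gamma\le1$.

Take $\mu'$ and $\nu'$ independent. Choosing $\beta=\nu'$ and averaging gives $\Gamma(\mu,\nu)\le\mathbb E\,G(\mu',\nu')+d(\nu)-d(\mu)$. Hence
$$\Gamma(\mu,\nu)+\Gamma(\nu,\mu)\le\mathbb E\,[G(\mu',\nu')+G(\nu',\mu')].$$
The integrand is nonpositive. By Markov's inequality, $\|\mu'-\mu\|_1+\|\nu'-\nu\|_1\le\epsilon$ with probability at least $1/2$. This proves part 2. □

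The last lemma is the core of the argument. It produces a symmetric random perturbation whose individual jumps have a prescribed shape $a$, but whose mean effect is only of order $W(a)$. For measures, $\|\cdot\|_1$ denotes the total variation norm and $g_*$ denotes push-forward.

**Lemma 7.** *Let $a\in\mathcal Z\setminus\{0\}$ have rational entries and $\|a\|_1\le1$. Put $t=16\pi^2W(a)$, and let $\delta>0$. There are finitely many increasing bijections $g_j$ of $\mathbb R$, weights $p_j\ge0$ with sum $1$, and finitely supported probability measures $\mu$ and $\mu_j^\pm\ll\mu$ such that:*

1. *$\|(g_j^{\pm1})_*\mu-\mu_j^\pm\|_1\le\delta$;*
2. *$\frac12\sum_jp_j(\mu_j^++\mu_j^-)\le(1+t)\mu$;*
3. *the nonzero masses of $\mu_j^+-\mu$, read from left to right, form a list $b$ that refines $a/3$ and does not depend on $j$.*

*Proof.* Let $L\ge2$ be a common denominator of the $a_i$. Refine $a$ to $(\eta_1,\dots,\eta_\ell)/L$, where $\eta_i=\pm1$ and $\ell\le L$. Put $\sigma_i=\eta_1+\dots+\eta_i$, so that
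$$\sum_i|\sigma_i^3-\sigma_{i-1}^3|=L^3W(a).$$

Starting at $0$, lay out consecutive left-open intervals $I_1,\dots,I_\ell$, of length $1$ when $\eta_i=1$ and of length $2$ when $\eta_i=-1$. Let $\gamma$ be continuous, with $\gamma(0)=0$, slope $2^{\eta_i}$ on $I_i$, and slope $1$ elsewhere. On $I_i$, the displacement $d(u)=\gamma(u)-u$ passes from $\sigma_{i-1}$ to $\sigma_i$. So $\gamma$ is the identity outside $[0,2L]$. The corners of its graph lie in $\mathbb Z^2$, and $\gamma^{-1}$ is $2$-Lipschitz. For $0\le j\le L$, set
$$\gamma_j(u)=\gamma(u-j)+j,\qquad g_j=\gamma_j^{-1},\qquad p_j=\frac2L\sin^2\frac{\pi j}L.$$
Put $p_j=0$ for other $j$. Then $\sum p_j=1$ and $|p_{j+1}-2p_j+p_{j-1}|\le4\pi^2L^{-3}$ for all $j\in\mathbb Z$.

Let $\lambda_k$ be the uniform probability on the odd multiples of $2^{-k}$ in $(0,3L)$. Choose an integer $Q\ge2/\delta$ and define
$$\mu=\frac1Q\sum_{k=2}^{Q+1}\lambda_k,\qquad\mu_j^+=\gamma_j'\,\mu,\qquad\mu_j^-=g_j'\,\mu.$$
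The densities are constant on each cell $(i,i+1)$, and $\mu$ gives mass $1/(3L)$ to every cell in $(0,3L)$. Hence the $\mu_j^\pm$ are probability measures. On $I_i+j$, the measure $\mu_j^+-\mu$ has constant sign and total mass $\eta_i/(3L)$, and it vanishes off these intervals. All cells carry the same pattern of atoms, so part 3 follows.

Next let $g=g_j^{\pm1}$, and let $I$ be a maximal interval in $[0,3L]$ on which $g$ is affine, with slope $2^e$, $e\in\{-1,0,1\}$. Both $I$ and $g(I)$ have integer endpoints. Consequently,
$$g_*(\lambda_k|_I)=2^{-e}\lambda_{k-e}|_{g(I)},\quad k\ge2.$$
After averaging over $k$, only the two end terms fail to match. So $g_*(\mu|_I)$ differs from $2^{-e}\mu|_{g(I)}$ by at most $(2/Q)\,|I|/(3L)$. Summing over $I$ proves part 1.

For part 2, put $\Theta(u)=\gamma(u)+\gamma^{-1}(u)-2u$ and $Y_m=\sum_{l\le m}\Theta(l)$. Young's identity $\int_0^m\gamma+\int_0^{\gamma(m)}\gamma^{-1}=m\gamma(m)$ gives
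$$\Big|\int_0^m\Theta\Big|=\Big|\int_m^{\gamma(m)}(m-\gamma^{-1}(u))\,du\Big|\le d(m)^2.$$
Since $\Theta$ is affine between integers, $Y_m=\int_0^m\Theta+\Theta(m)/2$. Also $|\Theta(m)|\le3|d(m)|$ and $d(m)\in\frac12\mathbb Z$. Therefore $|Y_m|\le4d(m)^2$.

Each $I_i$ contains at most two integers, and at these points
$$d(m)^2\le\max\{\sigma_{i-1}^2,\sigma_i^2\}\le|\sigma_i^3-\sigma_{i-1}^3|.$$
Thus $\sum_m|Y_m|\le8L^3W(a)$. On the cell $(i,i+1)$, the density of $\frac12\sum_jp_j(\mu_j^++\mu_j^-)$ with respect to $\mu$ is
$$1+\frac12\sum_jp_j\big(\Theta(i-j+1)-\Theta(i-j)\big)=1+\frac12\sum_j(p_{j+1}-2p_j+p_{j-1})Y_{i-j}.$$
This is at most $1+16\pi^2W(a)$. □

## 3. Main Results

We state the criterion for problems posed inside a given closed convex set $K$. Taking $K=E$ gives the criterion for the space.

**Theorem 8.** *Let $K$ be a nonempty closed convex subset of a real Banach space $E$, and let $\omega$ be a modulus. The following statements are equivalent.*

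- (i) *$K$ contains no $\omega$-critical sequence.*
- (ii) *Every bounded closed convex set $D\subset K$ that carries an $\omega$-monotone bifunction satisfying (A1) and (A4) is weakly compact.*
- (iii) *For every nonempty convex $C\subset K$ and every $\omega$-monotone $F:C\times C\to\mathbb R$ satisfying (A1)–(A4), the set $\mathrm{EP}(F)$ consists of exactly one point.*
- (iv) *For every nonempty bounded closed convex $C\subset K$ and every bounded, norm-continuous, $\omega$-monotone $A:C\to E^*$,*
$$\inf_{x\in C}\ \sup_{y\in C}\ \langle x-y,Ax\rangle=0.$$

*Proof.* The proof has seven steps. Steps 1–3 show that (i) implies (ii), and Step 4 treats (iii) and (iv). Steps 5–7 show that (iv) implies (i).

*Step 1. We find a bounded piece of the bifunction.*

Suppose that $D$ and $F$ are as in (ii), but $D$ is not weakly compact. A lower semicontinuous proper convex function is bounded below on bounded sets. Hence
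$$\chi(y):=\sup_{x\in D}F(x,y)\le-\inf_{x\in D}F(y,x)<\infty,\quad y\in D.$$
The function $\chi$ is lower semicontinuous. By Baire's theorem, it is bounded above on a nonempty relatively open subset of $D$. That subset contains a homothetic copy $D'$ of $D$. Thus $F\le M$ on $D'\times D'$ for some $M\ge1$.

Since $D'$ is not weakly compact, it contains a good sequence $\{y_n\}$ that admits functionals $f_m$ as in (2). Put $R=\sup\|y_n\|$.

*Step 2. We construct an escaping sequence by averaging.*

Take successive finite intervals $J_n\subset\mathbb N$ with $|J_n|=n$, and let $x_n\in D'$ be the average of the $y_m$, $m\in J_n$. A weak limit $x$ of a subsequence would satisfy $f_m(x)=1$ for every $m$. This is impossible, since $f_m\to0$ pointwise on the closed linear span of the $y_n$. After passing to a good subsequence, $\{x_n\}$ is escaping.

We claim that
$$[a]_x\le[b]_y\quad\text{whenever $b$ refines $a$}.\tag{5}$$
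Write $b=(a_i\lambda_{il})$, where $\lambda_{il}>0$ and $\sum_l\lambda_{il}=1$. For large $n_1<\dots<n_k$, cut the block defining $x_{n_i}$ into consecutive nonempty pieces whose relative lengths tend to the $\lambda_{il}$. Up to an error tending to zero, $\sum a_ix_{n_i}$ is then an average of vectors $\sum a_i\lambda_{il}y_{m_{il}}$, with one index taken from each piece. The norms of these vectors tend uniformly to $[b]_y$. This proves (5).

*Step 3. We show that $\{x_n\}$ is $\omega$-critical.*

Let $a\in\mathcal Z\setminus\{0\}$ be rational with $\|a\|_1\le1$, and let $0<\epsilon<1$. Apply Lemma 7 with $\delta=\epsilon^2/8$, and put $\nu_j^\pm=(g_j^{\pm1})_*\mu$. Let $S$ be the union of the supports of $\mu$ and all the $\nu_j^\pm$. Choose $n_0$ so that
$$\Big\|\sum b_iy_{m_i}\Big\|\ge[b]_y-\epsilon\quad\text{whenever }n_0<m_1<m_2<\cdots.$$
For $\alpha\in\Delta_N$, write $\hat\alpha=\sum\alpha_iy_{n_0+i}$. Let $\Gamma$ be given by Lemma 6 for $G(\alpha,\beta)=F(\hat\alpha,\hat\beta)/M$.

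The increasing map $g_j$ carries the pair $(\mu,\nu_j^-)$ to $(\nu_j^+,\mu)$. So these pairs consist of the same two lists of masses, placed on two ordered sets of the same size $k_j$. Color each $k_j$-element subset of $\{1,\dots,N\}$ as follows: place the two lists on it in order, and record the integer part of the resulting value of $\Gamma/\epsilon$.

The number of colors is bounded independently of $N$. For large $N$, the finite Ramsey theorem gives a set of $|S|$ indices that is homogeneous for all these colorings. Identify $S$ with that set by the increasing bijection. Our measures now belong to $\Delta_N$, and
$$|\Gamma(\mu,\nu_j^-)-\Gamma(\nu_j^+,\mu)|\le\epsilon\quad\text{for every }j.\tag{6}$$

Put $\bar\mu=\frac12\sum p_j(\mu_j^++\mu_j^-)$. By Lemma 7(2), we have $(1+t)\mu=\bar\mu+t\nu$ for a probability vector $\nu$. Convexity, $\Gamma\le1$ and $\Gamma(\mu,\mu)\ge-\epsilon$ give
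$$\Gamma(\mu,\bar\mu)\ge-t-(1+t)\epsilon.\tag{7}$$
On the other hand, convexity, the Lipschitz bound, Lemma 7(1) and (6) give
$$2\Gamma(\mu,\bar\mu)\le\sum_jp_j\big(\Gamma(\mu,\nu_j^+)+\Gamma(\nu_j^+,\mu)\big)+3\epsilon.\tag{8}$$
By Lemma 7(1), Lemma 7(3) and (5),
$$\|\hat\nu_j^+-\hat\mu\|\ge[b]_y-\epsilon-R\epsilon\ge\tfrac13[a]_x-(1+R)\epsilon.$$
Thus Lemma 6(2) applies to each pair $(\mu,\nu_j^+)$ with
$$w=M^{-1}\omega\Big(\big(\tfrac13[a]_x-(1+2R)\epsilon\big)_+\Big).$$
Combining (7) and (8), we obtain $w/2\le2t+(5+2t)\epsilon$. Letting $\epsilon\to0$ and using the monotonicity of $\omega$ yields
$$\omega([a]_x/4)\le4Mt=64\pi^2M\,W(a).$$

By rational approximation, this holds for all $a\in\mathcal Z$ with $\|a\|_1\le1$, after replacing $4$ by $5$ on the left. Applying it to $(64\pi^2M)^{-1/3}a$ gives (1). So $K$ contains an $\omega$-critical sequence, and we have proved that (i) implies (ii).

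*Step 4. We show that (ii) implies (iii), and that (iii) implies (iv).*

Fix $x_0\in C$, and put $D_m=\{x\in C:\|x-x_0\|\le m\}$ for $m\in\mathbb N$. The set $\{x\in D_m:F(x_0,x)\le0\}$ is bounded, closed and convex, so it is weakly compact by (ii). Lemma 5 gives $x\in D_m$ with $F(x,y)\ge0$ for all $y\in D_m$.

Suppose that $\|x-x_0\|=m$, and put $z_i=x_0+(i/m)(x-x_0)$. For $0<i<m$, convexity gives $F(z_i,z_{i+1})+F(z_i,z_{i-1})\ge0$. Hence
$$F(z_{i+1},z_i)\le F(z_i,z_{i-1})-\omega(1).$$
Together with $F(z_1,z_0)\le-F(z_0,z_1)-\omega(1)$, this yields
$$0\le F(z_m,z_{m-1})\le-\inf_{y\in D_1}F(x_0,y)-m\,\omega(1).$$
The infimum is finite, so this is impossible for large $m$.

For such $m$ we therefore have $\|x-x_0\|<m$. If $y\in C$ and $\tau>0$ is small, then $0\le F(x,x+\tau(y-x))\le\tau F(x,y)$. Thus $x\in\mathrm{EP}(F)$, and uniqueness follows from $\omega$-monotonicity. Applying (iii) to $F(x,y)=\langle y-x,Ax\rangle$ gives (iv).

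*Step 5. We reduce the vectors of a critical sequence to short lists.*

Now let $\{x_n\}\subset K$ be $\omega$-critical. Passing to a subsequence, assume (2), and put $R=\sup\|x_n\|$.

We claim that for every $\epsilon>0$ there is $n(\epsilon)$ with the following property. If $a\in\mathcal Z$ is supported in $[n(\epsilon),\infty)$ and $\|a\|_1\le2$, then some $a'$ obtained by merging adjacent entries of $a$ satisfies
$$\Big\|\sum a_ix_i\Big\|\le[a']_x+\epsilon.\tag{9}$$

To see this, put $\epsilon'=\epsilon/6$ and $\tau=\epsilon'/L_{\epsilon'}$, with $L_{\epsilon'}$ from Lemma 4(2). Starting from $i_0=0$, let $i_l$ be the first index after $i_{l-1}$ with $|s_{i_l}-s_{i_{l-1}}|>\tau$. There are at most $2/\tau$ such indices. Add the last index of the support of $a$, and merge the entries of each resulting block into its right endpoint.

The resulting vector $a'$ has at most $2/\tau+1$ nonzero entries, and its partial sums differ from those of $a$ by at most $\tau$. If $n(\epsilon)$ is large, Lemma 4(2) gives $\|\sum(a_i-a_i')x_i\|\le5\epsilon'$, and Remark 2(1) gives $\|\sum a_i'x_i\|\le[a']_x+\epsilon'$. This proves (9).

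Pass to a subsequence whose $j$th term has index at least $n(2^{-j})$, and relabel it and the functionals. Then (2) still holds, and (9) holds with $\epsilon=2^{-j}$ for vectors supported in $[j,\infty)$.

*Step 6. We turn the asymptotic inequality (1) into a uniform one.*

We show that there are $c_1,c_2>0$ such that
$$\omega\Big(c_1\Big\|\sum a_ix_i\Big\|\Big)\le c_2\big(W(a)+\|a\|_2^2\big)\tag{10}$$
for all $a\in\ell_1$ with sum zero and $\|a\|_1\le2$.

First let $a\in\mathcal Z$, with $r=\|\sum a_ix_i\|>0$. Let $j\ge1$ be least with $2^{-j}\le r/4$. Then $jr\le2R+4$. Merge the first $j$ entries of $a$ into position $j$. This changes $\sum a_ix_i$ by at most $2R\sqrt j\,\|a\|_2$.

If $2R\sqrt j\,\|a\|_2\le r/2$, then (9) gives a merged vector $a'$ with $[a']_x\ge r/4$. Applying (1) to $a'/2$, we obtain $\omega(cr/8)\le W(a)$.

Otherwise, $r^3\le16R^2(2R+4)\|a\|_2^2$. The first inequality in (3), with $\eta=r/(4R)$, then gives
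$$\omega\big(c\theta r/(4R)\big)\le(1+2/R)\|a\|_2^2.$$

This proves (10) on $\mathcal Z$. For general $a$, merge all entries from position $k$ onward into position $k$. This does not increase $W$, and both $\sum a_ix_i$ and $\|a\|_2$ are recovered as $k\to\infty$. So (10) holds in general after halving $c_1$.

*Step 7. We construct a variational inequality with no approximate solution.*

For a probability vector $\mu\in\ell_1$, now write $\hat\mu=\sum\mu_ix_i$. Let $D\subset K$ be the set of all these points. We use Scheffé's lemma: for nonnegative vectors in $\ell_1$, coordinatewise convergence together with convergence of the sums implies norm convergence.

If $\hat\mu^k$ converges in $E$, then the tails $\sum_{i\ge m}\mu_i^k=f_m(\hat\mu^k)$ converge uniformly in $m$. So the coordinatewise limit of $\mu^k$ is a probability vector, and the convergence holds in $\ell_1$. Thus $D$ is closed, and $\hat\mu\mapsto\mu$ is well defined and continuous.

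Let $\Phi_\mu:[0,\infty)\to[0,1]$ be affine between integers, with $\Phi_\mu(0)=0$ and $\Phi_\mu(i)=\mu_1+\dots+\mu_i$. Put $\alpha_0(\mu)=0$ and define
$$\alpha_i(\mu)=\int_{i-1}^i\big(1-\Phi_\mu(u)^2\big)\,du+\mu_i,\qquad A\hat\mu=\sum_{m\ge1}\big(\alpha_m(\mu)-\alpha_{m-1}(\mu)\big)f_m.$$
The integrals lie in $[0,1]$ and decrease to $0$ as $i\to\infty$. Hence $\|A\hat\mu\|\le4/\theta$. Scheffé's lemma, applied to their successive differences, shows that $A$ is norm-continuous. By (2), $\langle x_i,A\hat\mu\rangle=\alpha_i(\mu)$.

Let $a=\mu-\nu$, $h=\Phi_\mu-\Phi_\nu$ and $\Sigma=\Phi_\mu+\Phi_\nu$. We have $h(0)=h(\infty)=0$ and $|dh|\le d\Sigma$. Integration by parts gives
$$\begin{aligned}\langle\hat\mu-\hat\nu,A\hat\mu-A\hat\nu\rangle&=-\int\Sigma h\,dh+\|a\|_2^2=\frac12\int h^2\,d\Sigma+\|a\|_2^2\\&\ge\frac12\int h^2\,|dh|+\|a\|_2^2=\frac16W(a)+\|a\|_2^2.\end{aligned}$$
By (10), this is at least $\omega(c_1\|\hat\mu-\hat\nu\|)/(6c_2)$. Moreover, $\alpha_n(\mu)\to0$, so
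$$\lim_{n\to\infty}\langle\hat\mu-x_n,A\hat\mu\rangle=\int(1-\Phi_\mu^2)\,d\Phi_\mu+\|\mu\|_2^2\ge\frac23.$$

Finally, put $\lambda=\min\{1,c_1\}$ and $C=x_1+\lambda(D-x_1)\subset K$. Define
$$\tilde A\big(x_1+\lambda(x-x_1)\big)=6c_2\lambda^{-1}Ax,\quad x\in D.$$
This mapping is bounded, continuous and $\omega$-monotone. It satisfies $\sup_{y\in C}\langle x-y,\tilde Ax\rangle\ge4c_2$ for every $x\in C$. Thus (iv) fails, and the proof is complete. □

## 4. Deduced Theorems

We say that $E$ is *$\omega$-solvable* if the statements of Theorem 8 hold with $K=E$. Asking for all moduli at once gives a condition in which $W$ no longer appears.

**Corollary 9.** *A real Banach space is $\omega$-solvable for every modulus $\omega$ if and only if every bounded sequence in it has a subsequence that converges weakly or generates an $\ell_1$ spreading model.*

*Proof.* Under the stated condition, every escaping sequence satisfies $\psi_x(m)\ge\delta m$ for some $\delta>0$. By Lemma 4(3), it is not critical for any modulus.

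If the condition fails, there is an escaping sequence whose spreading model is not an $\ell_1$ spreading model. By Lemma 3, $[\cdot]_x$ is a norm. Rosenthal's theorem [18] says that every bounded sequence has a subsequence that is weakly Cauchy or equivalent to the $\ell_1$ basis. By spreading invariance, the unit vectors $e_i$ must therefore be weakly Cauchy for $[\cdot]_x$.

The vectors $d_i=e_{2i-1}-e_{2i}$ are thus weakly null. Given $\epsilon>0$, Mazur's theorem provides a convex combination $\sum_{i\le k}\lambda_id_i$ of norm at most $\epsilon$. All its shifts $\sum_{i\le k}\lambda_id_{i+l}$ have the same norm. Adding $m$ consecutive shifts gives $\psi_x(m)\le\epsilon m+4k\sup\|x_n\|$. Hence $\psi_x(m)=o(m)$.

Define
$$\omega(t)=\inf\big(\{1\}\cup\{W(a):a\in\mathcal Z,\ \|a\|_1\le1,\ [a]_x\ge t\}\big).$$
Lemma 4(2) and Remark 2(2) show that $\omega(t)>0$ for $t>0$. So $\omega$ is a modulus, and (1) holds with $c=1$. □

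For power moduli above the cube, the criterion depends only on the growth of alternating sums.

**Corollary 10.** *Let $E$ be a real Banach space.*

1. *If $\limsup_{t\downarrow0}\omega(t)/t^3=\infty$, then $E$ is $\omega$-solvable.*
2. *$E$ fails to be $t^3$-solvable if and only if some escaping sequence satisfies $[a]_x^3\le LW(a)$ for a constant $L$ and all $a\in\mathcal Z$.*
3. *For $q>3$, $E$ fails to be $t^q$-solvable if and only if some escaping sequence satisfies $\psi_x(m)=O(m^{1-2/q})$.*

*Proof.* Part 1 and the necessity in part 3 follow from (3). Part 2 follows from (1) by homogeneity.

For the sufficiency in part 3, put $\beta=1-2/q\in(1/3,1)$. Let $a\in\mathcal Z\setminus\{0\}$ have $\|a\|_1\le1$. Use Lemma 4(1), split the integral at $|u|=\tau$, and apply Hölder's inequality to both parts. With constants independent of $a$ and $\tau$, this gives
$$[a]_x\le L_1\int\kappa^\beta\,du\le L_2\big(\tau^{1-\beta}+W(a)^\beta\tau^{1-3\beta}\big).$$
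The choice $\tau=W(a)^{1/2}$ yields $[a]_x\le2L_2W(a)^{1/q}$. So the sequence is $t^q$-critical. □

## 5. Some Applications

### 5.1. Application to Classical Spaces

**Corollary 11.**

1. *Every weakly sequentially complete Banach space is $\omega$-solvable for every modulus.*
2. *A Banach space containing an isomorphic copy of $c_0$ is $\omega$-solvable if and only if $\limsup_{t\downarrow0}\omega(t)/t^3=\infty$.*
3. *A Banach space that does not contain uniformly isomorphic copies of the spaces $\ell_1^n$ is $\omega$-solvable for every modulus if and only if it is reflexive.*

*Proof.* Part 1 follows from Rosenthal's theorem and Corollary 9.

For part 2, a good subsequence of the summing basis of the copy of $c_0$ is escaping. It satisfies $[a]_x\le L\max|s_i|\le LW(a)^{1/3}$. It is therefore $\omega$-critical whenever $\omega(t)=O(t^3)$ near $0$. The converse is Corollary 10(1).

In part 3 the space has no $\ell_1$ spreading model, so Corollary 9 and the Eberlein–Šmulian theorem apply. □

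Part 1 includes $L^1$, spaces of measures, the trace class, and their closed subspaces, such as $W^{1,1}$. A Banach lattice that does not contain $c_0$ is weakly sequentially complete [19, Vol. II, Theorem 1.c.4]. So parts 1 and 2 together settle the question for all Banach lattices.

### 5.2. Application to James Spaces

For $1<p<\infty$, let $J_p$ be the space of null sequences with finite norm
$$\|x\|=\sup_{i_0<\dots<i_k}\Big(\sum_{l=1}^k|x(i_l)-x(i_{l-1})|^p\Big)^{1/p}.$$
Its unit vector basis is shrinking, because block sequences satisfy an upper $\ell_p$ estimate (see [19, Vol. I, Example 1.d.2] for $p=2$). In particular, bounded sequences that converge coordinatewise to an element of $J_p$ converge weakly.

**Corollary 12.** *For $q>0$, the space $J_p$ is $t^q$-solvable if and only if*
$$q<\max\{3,\ 2p/(p-1)\}.$$
*Thus every number in $[3,\infty)$ occurs as a threshold, and the threshold of James's space $J_2$ is $4$.*

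*Proof.* The sequence $x_n=e_1+\dots+e_n$ is escaping, and $[a]_x$ is the $p$-variation of $(s_i)$. If $\|a\|_1\le1$, increments $d_l$ of $(s_i)$ over nonoverlapping intervals satisfy
$$\sum|d_l|\le1,\qquad\sum|d_l|^3\le4W(a).$$
For $p\ge3$, this gives $[a]_x^3\le4W(a)$. For $p<3$, Hölder's inequality gives $[a]_x^{2p/(p-1)}\le4W(a)$. So the sequence is $t^q$-critical for every $q$ at or above the threshold.

Conversely, take any escaping sequence, and pass to a subsequence with a coordinatewise limit $z$. This limit has finite $p$-variation, so $\zeta=\lim_iz(i)$ exists. We have $\zeta\ne0$, since otherwise the subsequence would converge weakly.

Choose coordinates $i_0<i_1<\cdots$ and indices $n_1<n_2<\cdots$ alternately, so that $x_{n_j}(i_l)$ is as close as desired to $\zeta$ for $l<j$, and to $0$ for $l\ge j$. Evaluating alternating sums at the $i_l$ gives $\psi_x(m)\ge|\zeta|(2m)^{1/p}$. If the sequence is $t^q$-critical, (3) now forces $q\ge3$ and $1/p\le1-2/q$. □

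### 5.3. Application to Hybrid Projection Methods

We replace the duality mapping in the schemes of [3–5] by a uniformly monotone mapping $B$. Resolvents with a general kernel were studied in reflexive spaces by Bùi and Combettes [20]. Theorem 8 supplies the existence and compactness needed without reflexivity.

**Theorem 13.** *Let $C$ be a nonempty closed convex subset of a real Banach space, containing no $\omega$-critical sequence. Suppose that*

1. *$B:C\to E^*$ is continuous and $\omega$-monotone;*
2. *$F_1,\dots,F_P$ satisfy (A1)–(A4), and $\Omega=\bigcap_k\mathrm{EP}(F_k)\ne\emptyset$;*
3. *$\inf_nr_n>0$, and the indices $k(n)$ run cyclically through $1,\dots,P$.*

*Starting from $C_0=C$, define*
$$\begin{gathered}x_n\in\mathrm{VI}(C_n,B),\\u_n\in C:\quad F_{k(n)}(u_n,y)+\frac1{r_n}\langle y-u_n,Bu_n-Bx_n\rangle\ge0,\quad\forall y\in C,\\C_{n+1}=\{z\in C_n:\langle z-u_n,Bx_n-Bu_n\rangle\le0\}.\end{gathered}$$
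*Then the iterates are uniquely defined, and $\{x_n\}$ converges strongly to the unique point of $\mathrm{VI}(\Omega,B)$.*

*Proof.* If $C_n\neq\emptyset$, Theorem 8 gives a unique $x_n$. After multiplication by $r_n$, the problem for $u_n$ is $\omega$-monotone, so it too has a unique solution. For $z\in\Omega$, (A2) gives $F_{k(n)}(u_n,z)\le0$. By induction, $\Omega\subset C_\infty:=\bigcap_nC_n$.

Subdividing a segment into equal parts shows that
$$\langle z-x,Bz-Bx\rangle\ge\lfloor\|z-x\|\rfloor^2\,\omega(1),\quad x,z\in C.\tag{11}$$
For $z\in C_\infty$, the definition of $x_n$ gives
$$\omega(\|z-x_n\|)\le\langle z-x_n,Bz-Bx_n\rangle\le\langle z-x_n,Bz\rangle.\tag{12}$$
Thus $\{x_n\}$ is bounded. By Theorem 8(ii), every subsequence has a further subsequence converging weakly, to some $\hat p\in C_\infty$. Taking $z=\hat p$ in (12) shows that this convergence is strong. By continuity, $\hat p\in\mathrm{VI}(C_\infty,B)$. This set has at most one point, so $x_n\to\hat p$.

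Since $\hat p\in C_{n+1}$,
$$\langle\hat p-u_n,B\hat p-Bu_n\rangle\le\|\hat p-u_n\|\,\|B\hat p-Bx_n\|.$$
By (11), $\{u_n\}$ is bounded, and $\omega$-monotonicity then gives $u_n\to\hat p$. For $y\in C$,
$$F_{k(n)}(y,u_n)\le r_n^{-1}\langle y-u_n,Bu_n-Bx_n\rangle\to0.$$
Lower semicontinuity and Lemma 5(1) give $\hat p\in\Omega$. Since $\Omega\subset C_\infty$, the point $\hat p$ belongs to $\mathrm{VI}(\Omega,B)$, and it is the only such point by $\omega$-monotonicity. □

**Remark 14.** The results compare with [1–5] as follows.

(a) For uniformly monotone problems, reflexivity is replaced by a condition that is both necessary and sufficient, for each space and each modulus separately.

(b) Theorem 13 includes systems of continuous monotone variational inequalities. By Corollary 11, its hypothesis on $C$ is automatic in weakly sequentially complete spaces. It does not contain the theorem of [5], since it requires a uniformly monotone $B$ and does not treat the two families of fixed point mappings.

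(c) The unsolvable problems in Step 7 are posed on bounded convex sets. We do not claim that those mappings extend to $\omega$-monotone mappings on all of $E$.

## References

[1] F. E. Browder, "Nonlinear monotone operators and convex sets in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 71, pp. 780–785, 1965.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 45–57, 2009.

[4] H. Zegeye and N. Shahzad, "A hybrid scheme for finite families of equilibrium, variational inequality and fixed point problems," *Nonlinear Analysis*, vol. 74, pp. 263–272, 2011.

[5] P. Phuangphoo and P. Kumam, "A new hybrid projection algorithm for system of equilibrium problems and variational inequality problems and two finite families of quasi-ϕ-nonexpansive mappings," *Abstract and Applied Analysis*, 2013.

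[6] C. Zălinescu, "On uniformly convex functions," *Journal of Mathematical Analysis and Applications*, vol. 95, pp. 344–374, 1983.

[7] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff, "Uniformly convex functions on Banach spaces," *Proceedings of the American Mathematical Society*, vol. 137, pp. 1081–1091, 2009.

[8] J.-P. Gossez, "On the range of a coercive maximal monotone operator in a nonreflexive Banach space," *Proceedings of the American Mathematical Society*, vol. 35, pp. 88–92, 1972.

[9] V. K. Le, "On the existence of solutions of variational inequalities in nonreflexive Banach spaces," *Banach Journal of Mathematical Analysis*, vol. 13, pp. 293–313, 2019.

[10] L. Liu, W. M. Moursi, and J. Vanderwerff, "Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting," arXiv:2205.09040, 2022.

[11] A. Brunel and L. Sucheston, "On B-convex Banach spaces," *Mathematical Systems Theory*, vol. 7, pp. 294–299, 1974.

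[12] A. Brunel and L. Sucheston, "On J-convexity and some ergodic super-properties of Banach spaces," *Transactions of the American Mathematical Society*, vol. 204, pp. 79–90, 1975.

[13] R. C. James, "Weak compactness and reflexivity," *Israel Journal of Mathematics*, vol. 2, pp. 101–119, 1964.

[14] B. Beauzamy, "Banach–Saks properties and spreading models," *Mathematica Scandinavica*, vol. 44, pp. 357–384, 1979.

[15] R. Haydon, E. Odell, and H. Rosenthal, "On certain classes of Baire-1 functions with applications to Banach space theory," in *Functional Analysis*, vol. 1470 of *Lecture Notes in Mathematics*, pp. 1–35, Springer, 1991.

[16] B. Deroin, V. Kleptsyn, A. Navas, and K. Parwani, "Symmetric random walks on Homeo⁺(ℝ)," *Annals of Probability*, vol. 41, pp. 2066–2089, 2013.

[17] OpenAI, "Nontrivial Markov type forces superreflexivity," preprint, github.com/openai/math, 2026.

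[18] H. P. Rosenthal, "A characterization of Banach spaces containing $\ell^1$," *Proceedings of the National Academy of Sciences of the USA*, vol. 71, pp. 2411–2413, 1974.

[19] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I and II*, Springer, 1977 and 1979.

[20] M. N. Bùi and P. L. Combettes, "Warped proximal iterations for monotone inclusions," *Journal of Mathematical Analysis and Applications*, vol. 491, Article 124315, 2020.
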